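# Thresholds for the Lower Bounded Correlation Clustering Problem on Positive Edge Dominant Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower bounded correlation clustering problem, the $n$ vertices of a complete graph with edge labels $+$ and $-$ must be split into clusters of size at least $L\le n/2$ with as few disagreements as possible. A graph is $M$-positive edge dominant if every vertex has at least $M$ times as many positive edges as negative ones. Ji, Dong, Du and Xu obtained ratio 20 for $M=4$. We ask how much dominance is really needed. For fixed $M$, the threshold for exact solution is 3: one cluster is optimal when $M\ge3$, and the problem is NP-hard when $M<3$, whatever $L$ is. Near this threshold the lower bound affects the complexity. If all negative degrees are at most $n/4+k$, the problem is fixed-parameter tractable in $k$ for $L\le n/2-2k$, but W[1]-hard for $L=n/2$. For approximation, any fixed $M>0$ suffices: we give a randomized polynomial time approximation scheme that meets the lower bound exactly, for every $L$.

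**Keywords:** Correlation clustering · Lower bounded · Dominant graph · Approximation scheme · Parameterized complexity

## 1 Introduction

Correlation clustering groups objects using only pairwise judgements of similarity. In the model of Bansal et al. [4], every edge of a complete graph is positive or negative. A clustering pays one unit for each positive edge that it cuts and each negative edge that it does not cut.

Charikar et al. [6] proved that minimizing this cost is APX-hard. Cao et al. [5] reached ratio $1.485+\varepsilon$. Recent preprints improve this to $1.3865+\varepsilon$ [11] and to slightly below $4/3$ [3]. For a fixed number of clusters of unrestricted sizes, there are approximation schemes by Giotis and Guruswami [12] and by Karpinski and Schudy [17]. Subexponential exact algorithms are known with the cost as parameter [8,9].

Constraints on cluster sizes have also been considered. Puleo and Milenkovic [20] treat upper bounds, and Abu-Khzam [1] combines a lower bound with limits on the disagreements at each vertex. Ji et al. [16] formulated the problem with a lower bound $L$ alone and introduced $M$-positive edge dominant graphs. They showed that one cluster is optimal for $M=2n/L-1$ and is a 20-approximation for $M=4$. They also gave an LP rounding algorithm with ratio 20 for $M=5n/L-1$.

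In [16], dominance is a sufficient condition for an analysis. Here we ask at which values of $M$ the problem changes its complexity, and whether the answer depends on $L$. Let $\Delta$ be the maximum negative degree, and assume $1\le L\le n/2$ throughout. We make three contributions.

1. For $M>1$, one cluster has ratio $\max\{1,2/(M-1)\}$, even against the LP of [16], and this is tight (Theorem 1). For every fixed $M<3$ the problem is NP-hard, for every choice of $L$ (Theorem 4).
2. If $\Delta\le n/4+k$ with $k\ge1$, we solve the problem exactly in time $2^{O(k)}n^{h+O(1)}$, where $h=\max\{0,L+2\Delta-n\}\le2k$ (Theorem 2). For $L=n/2$ it is W[1]-hard in $k$ (Theorem 5).
3. We give a randomized $(1+\varepsilon)$-approximation running in time $2^{K(1/\varepsilon)^{O(1)}}n^{O(1)}$, where $K=n/\max\{L,n-\Delta\}$ (Theorem 3). For fixed $\varepsilon$ this is polynomial whenever $M=\Omega(1/\log n)$ or $L=\Omega(n/\log n)$. Unless P = NP, there is no polynomial time scheme for $M=n^{-\gamma}$ and $L\le n^{1-\gamma}$, with $0<\gamma<1$ fixed (Theorem 6).

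Theorem 1 is elementary. Its analogue for two clusters, that a large minimum degree prevents improvement by Seidel switching, appears in Kozerenko [18]. The parameter $k$ follows the practice of measuring the distance to a degree threshold, as in [14]. Our nontrivial instances near the threshold have cost $\Theta(n^2)$, so the bounds of [8,9] do not help on them.

Unlike the schemes of [12,17], ours respects a size constraint and assumes no bound on the number of clusters. It uses sampling in the tradition of Arora et al. [2], the sample mean argument of Inaba et al. [13], and dependent rounding [10]. Two of its steps have close counterparts in García-Soriano and Schohn [11], who use them to find a single cluster: treating near-cliques separately, and exploring a set all of whose cuts are dense.

Section 2 fixes notation. Sections 3, 4 and 5 analyze the three algorithms. Section 6 proves the hardness results, and Section 7 lists open questions.

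## 2 Lower Bounded Correlation Clustering on Dominant Graphs

Let $G=(V,E^+\cup E^-)$ be a labelled complete graph on $n$ vertices. Write $N^-(v)$ for the set of negative neighbours of $v$. Put $N[v]=V\setminus N^-(v)$ and $d_v=|N[v]|$, so that $v\in N[v]$ and $\min_v d_v=n-\Delta$. Let $e^+(X,Y)$ and $e^-(X,Y)$ count the positive and negative edges between disjoint sets $X$ and $Y$.

**Definition 1 ([16]).** *A disagreement of a partition of $V$ is a positive edge between clusters or a negative edge inside a cluster. The cost of the partition is its number of disagreements. It is feasible if all its clusters have at least $L$ vertices, and $\mathrm{OPT}$ is the least cost of a feasible partition.*

**Definition 2 ([16]).** *The graph $G$ is $M$-positive edge dominant, or $M$-dominant, if $d_v-1\ge M|N^-(v)|$ for all $v$. Equivalently, $\Delta\le(n-1)/(M+1)$.*

The LP relaxation of [16] has symmetric variables $x_{uv}\in[0,1]$ with $x_{uu}=0$:

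$$
\begin{aligned}
\min\quad&\sum_{uv\in E^+}x_{uv}+\sum_{uv\in E^-}(1-x_{uv})\\
\text{s.t.}\quad&x_{uv}+x_{vw}\ge x_{uw}&&\forall u,v,w\in V,\\
&\textstyle\sum_{v}(1-x_{uv})\ge L&&\forall u\in V.
\end{aligned}\tag{1}
$$

**Lemma 1.** *(a) If a partition into two nonempty sets $A,B$ costs no more than $\{V\}$, then $|A|,|B|\le2\Delta$. (b) Every cluster of an optimal solution has at least $n-2\Delta$ vertices.*

*Proof.* In (a) we have $|A||B|\le2e^-(A,B)\le2\Delta\min\{|A|,|B|\}$. For (b), merging two clusters $C,C'$ preserves feasibility, so optimality gives $|C||C'|\le2e^-(C,C')$. Summing over $C'\neq C$ yields $|C|(n-|C|)\le2\Delta|C|$. □

We also use the fact that dynamic programming over vertex subsets solves any instance in time $3^nn^{O(1)}$.

## 3 The Algorithm That Returns One Cluster

**Theorem 1.** *Let $G$ be $M$-dominant with $M>1$. The cost of $\{V\}$ is at most $\max\{1,2/(M-1)\}$ times the value of (1). If $M\ge3$, then $x=0$ is the only optimal solution of (1). If $1<M<3$, the factor $2/(M-1)$ is asymptotically tight against $\mathrm{OPT}$ for every choice of $L$.*

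*Proof.* Let $x$ be feasible. Let $S$ be its sum over all edges and $S^-$ its sum over $E^-$. The triangle inequalities give

$$nS^-\le\sum_{uv\in E^-}\sum_{w\in V}(x_{uw}+x_{vw})\le2\Delta S.$$

Hence $S\ge(M+1)S^-/2$. Since $0\le S^-\le|E^-|$, the objective value satisfies

$$|E^-|+S-2S^-\ \ge\ |E^-|+\frac{M-3}{2}S^-\ \ge\ \min\Big\{1,\frac{M-1}{2}\Big\}|E^-|.$$

The cost of $\{V\}$ is $|E^-|$, which proves the ratio. The objective value is also at least $|E^-|+(1-4\Delta/n)S$. For $M\ge3$ we have $4\Delta<n$, so $x=0$ is the unique optimum.

For tightness, let $n$ be even and $\Delta=\lfloor(n-1)/(M+1)\rfloor$. Let $E^-$ be a $\Delta$-regular bipartite graph between two halves of $V$. One cluster costs $n\Delta/2$, while the two halves are feasible and cost $(n/2)(n/2-\Delta)$. The quotient tends to $2/(M-1)$. □

All three graph classes of [16] have $M\ge3$, so one cluster is optimal on each of them. Moreover, the rounding algorithm of [16] receives $x=0$ on its class, and therefore always returns $\{V\}$ there.

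## 4 An Exact Algorithm Near the Threshold

Let $k\ge1$ be an integer with $\Delta\le n/4+k$, and put $h=\max\{0,L+2\Delta-n\}$. To *move* a vertex in a bipartition is to put it on the other side.

**Algorithm 1**

1. If $n<10^5k$, solve the instance by dynamic programming and stop.
2. For every pair $(a,a')\in V^2$:
   - Put $Y=N^-(a)\cup N^-(a')$, $A'=\{v:|N^-(v)\cap Y|\ge0.05n\}$ and $B'=V\setminus A'$.
   - Let $U$ consist of the vertices with fewer than $0.2n$ negative neighbours on the opposite side of $(A',B')$.
   - If $|U|\le200k$, list all bipartitions obtained from $(A',B')$ by moving a subset of $U$ and at most $h$ other vertices.
3. Return the cheapest feasible partition among $\{V\}$ and those listed.

For the analysis, assume that $n\ge10^5k$ and that $\{V\}$ is not optimal. Since $\Delta<n/3$, Lemma 1 shows that an optimal solution has exactly two clusters $A,B$, each of size at most $n/2+2k$. Let $X=A\mathbin{\triangle}A'$ be the set of misplaced vertices.

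**Lemma 2.** *For some pair $(a,a')$, both $X$ and $U$ have at most $200k$ vertices.*

*Proof.* Let $o(v)$ count the negative neighbours of $v$ on the opposite side of $(A,B)$. Then

$$\sum_vo(v)=2e^-(A,B)>|A||B|\ge n^2/4-4k^2.$$

So the nonnegative numbers $n/4+k-o(v)$ sum to at most $2kn$. Call $v$ *typical* if its number is at most $0.01n$. At most $200k\le0.002n$ vertices are not typical. A typical vertex has at least $0.24n$ negative neighbours on the opposite side and at most $0.01n$ on its own side.

Choose $a,a'$ independently and uniformly among the typical vertices of $A$. There are at most $0.501n$ of these, and each typical vertex of $B$ is a negative neighbour of at least $0.238n$ of them. Such a vertex lies outside $Y$ with probability less than $0.28$. Hence some choice gives $|B\setminus Y|\le0.15n$. Also $|A\cap Y|\le0.02n$.

For this choice, a typical vertex of $A$ has at least $0.09n$ negative neighbours in $Y$, and a typical vertex of $B$ has at most $0.03n$. Thus $X$ contains no typical vertex. It follows that every typical vertex has at least $0.238n$ negative neighbours on the opposite side of $(A',B')$. So $U$ contains no typical vertex either. □

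**Lemma 3.** *For the pair in Lemma 2, $|X\setminus U|\le h$.*

*Proof.* Take $v\in X\setminus U$, say $v\in A\cap B'$. It has at least $0.2n$ negative neighbours in $A'$. Hence it has at least $0.198n$ in $A$ and at most $0.053n$ in $B$. Moving $v$ in $(A,B)$ changes the cost by

$$2\big(|N^-(v)\cap B|-|N^-(v)\cap A|\big)+|A|-1-|B|\le-0.29n+4k\le-n/4.$$

The case $v\in B\cap A'$ is symmetric. When several vertices move together, each pair of them alters the sum of the individual changes by at most 2. Moving any nonempty $Z\subseteq X\setminus U$ therefore changes the cost by at most $-|Z|n/4+|Z|^2<0$. By optimality, every such move is infeasible.

Exchanging a vertex of $A$ with a vertex of $B$ is feasible, so $X\setminus U$ lies in one side, say $A$. Suppose it is nonempty. Moving one of its vertices is infeasible, so $|A|=L$. Moving all of them gives a bipartition cheaper than $\{V\}$. Lemma 1(a) now gives $n-L+|X\setminus U|\le2\Delta$. □

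By Lemmas 2 and 3, the list contains $(A,B)$. It has at most $n^22^{200k}(n+1)^h$ entries, which proves the following.

**Theorem 2.** *If $\Delta\le n/4+k$ for an integer $k\ge1$, Algorithm 1 finds an optimal solution in time $2^{O(k)}n^{h+O(1)}$, where $h=\max\{0,L+2\Delta-n\}\le2k$. For $L\le n/2-2k$, the time is $2^{O(k)}n^{O(1)}$.*

## 5 An Approximation Scheme

In this section $G$ is arbitrary. Put $D=\max\{L,n-\Delta\}$ and $K=n/D$. Let $1/\varepsilon\ge10$ be an integer, and set

$$t=2/\varepsilon^2,\qquad\eta=1/(8t),\qquad\beta=\varepsilon\eta.$$

If $D<2t/\beta^2$, then $n\le2tK/\beta^2$ and dynamic programming is fast enough. So assume $D\ge2t/\beta^2$.

Let $b_v\in\{0,1\}^V$ be the indicator vector of $N[v]$. For $P\subseteq V$ define

$$\varphi(P)=\sum_{v\in P}\|b_v-\mathbf 1_P\|^2=\sum_{v\in P}|N[v]\mathbin{\triangle}P|.$$

The sum of $\varphi$ over the clusters of a partition is twice its cost. Also $\sum_{v\in P}d_v\le|P|^2+\varphi(P)$.

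Let $\Gamma$ consist of the floors and ceilings of the powers $(1+\beta)^j$, $j\ge0$. For every positive integer $p$, it meets both $[p/(1+\beta),p]$ and $[p,(1+\beta)p]$.

We first cut an optimal solution into few pieces that random walks can explore. The algorithm guesses a sketch of each piece, assigns the vertices by a convex program, and merges the resulting sets to restore the lower bound.

### 5.1 Pieces of an Optimal Solution

Fix an optimal solution $\mathcal C^*$. Call a cluster $C$ *clean* if $\varphi(C)\le\eta|C|^2$. Process every other cluster $C$ as follows.

1. Discard the vertices with $d_v>|C|/\beta$.
2. Starting from the remaining set, split a part into $X,Y$ whenever $e^+(X,Y)<\beta|X||Y|$, until no such split exists.
3. Discard the parts with fewer than $\beta|C|$ vertices.
4. In each remaining part $Q$, keep a subset $P$ with $|P|\in\Gamma$ and $|P|\ge|Q|/(1+\beta)$, and discard the rest. Call $P$ a *fragment*.

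The *pieces* are the clean clusters and the fragments. Let $\mathcal P$ be the partition consisting of the pieces and one singleton for each discarded vertex. Let $J$ count the pairs that are together in $\mathcal C^*$ but not in $\mathcal P$.

**Lemma 4.** *Every piece has at least $\beta^2D/2\ge t$ vertices, so there are at most $2K/\beta^2$ pieces. Moreover, $\mathrm{cost}(\mathcal P)+J\le(1+16\varepsilon)\mathrm{OPT}$.*

*Proof.* Every cluster $C$ has $|C|\ge L$. A clean cluster contains a vertex with $d_v\le2|C|$, so $|C|\ge D/2$. If $C$ yields a fragment $P$, some vertex survives Step 1, so $|C|\ge\beta D$. Then $|P|\ge\beta|C|/2\ge\beta^2D/2$.

Let $\Lambda$ of the $J$ pairs be positive. Then $\mathrm{cost}(\mathcal P)=\mathrm{OPT}+\Lambda-(J-\Lambda)$, so $\mathrm{cost}(\mathcal P)+J=\mathrm{OPT}+2\Lambda$.

In a cluster $C$ that is not clean, Step 1 cuts at most $\beta\sum_{v\in C}d_v\le\beta(|C|^2+\varphi(C))$ positive edges. Steps 2 and 3 cut at most $\beta|C|^2/2$ each, and Step 4 at most $\beta|C|^2$. Since $|C|^2<\varphi(C)/\eta$, the total is at most $4\varepsilon\varphi(C)$. Thus $\Lambda\le8\varepsilon\,\mathrm{OPT}$. □

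### 5.2 Sketches Generated by Random Walks

Put $W=1+\lceil(2/\beta)\ln(1/\eta)\rceil$. A random *sketch* $(r,\mu,\ell,s)$ is drawn as follows.

- Choose $r\in V$ uniformly.
- Run $t$ independent walks from $r$. Each has a length uniform in $\{1,\dots,W\}$, and steps from $u$ to a uniform vertex of $N[u]$. Let $\mu$ be the average of $b_u$ over the $t$ endpoints $u$.
- Choose $s$ uniformly from $\Gamma\cap[\beta^2d_r/2,\,2d_r/\beta]$. Set $\ell=L$ or $\ell=s$ by a fair coin.

Let $\mu_P$ be the average of $b_v$ over $v\in P$. The sketch *fits* a piece $P$ if

$$r\in P,\qquad\|\mu-\mu_P\|^2\le\varepsilon^2\varphi(P)/|P|,\tag{2}$$

and its sizes are right. For a fragment this means $\ell=s=|P|$. For a clean cluster it means $\ell=L$ and $|P|\le s\le(1+\beta)|P|$.

**Lemma 5.** *There is an explicit $c=2^{-(1/\varepsilon)^{O(1)}}$ such that a random sketch fits any given piece $P$ with probability at least $c/K$.*

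*Proof.* Put $\rho=(\beta^4/2)^W/W$. We claim that at least half of the vertices $r\in P$ have both of these properties:

- $\beta|P|\le d_r\le2|P|/\beta^2$;
- for some $T\subseteq P$ with $|T|\ge(1-2\eta)|P|$, a walk from $r$ ends at each vertex of $T$ with probability at least $\rho/|P|$.

If $P$ is clean, at least half of its vertices $r$ satisfy $|N[r]\mathbin{\triangle}P|\le2\eta|P|$. For these, take $T=N[r]\cap P$ and consider walks of length one.

Now let $P$ be a fragment of the part $Q$, and let $r\in P$ be arbitrary. Every $u\in Q$ has $d_u\le|Q|/\beta^2\le2|P|/\beta^2$. By Step 2, the set $X_1=N[r]\cap Q$ has at least $\beta|Q|$ vertices. This gives the first property.

Obtain $X_{j+1}$ from $X_j$ by adding the vertices of $Q$ with at least $\beta|X_j|/2$ positive neighbours in $X_j$. Since $e^+(X_j,Q\setminus X_j)\ge\beta|X_j||Q\setminus X_j|$, at least a $\beta/2$ fraction of $Q\setminus X_j$ is added. Hence $|Q\setminus X_W|\le\eta|Q|\le2\eta|P|$.

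Let $p_j(v)$ be the sum, over $1\le i\le j$, of the probability that an $i$-step walk from $r$ ends at $v$. Then

$$p_{j+1}(v)\ge\max\Big\{p_j(v),\ \sum_{u\in N[v]}p_j(u)/d_u\Big\}.$$

On $X_1$ we have $p_1\ge\beta^2/(2|P|)$. A vertex added to $X_j$ has at least $\beta^2|Q|/2$ neighbours $u\in X_j$, each with $1/d_u\ge\beta^2/|Q|$. By induction, $p_j\ge(\beta^4/2)^j/|P|$ on $X_j$. The endpoint of a walk has distribution $p_W/W$, so $T=X_W\cap P$ proves the claim.

Fix such an $r$. If $\mu$ were formed from a uniform tuple in $P^t$, then, as in [13],

$$\mathbb E\|\mu-\mu_P\|^2=\frac1{t|P|}\sum_{v\in P}\|b_v-\mu_P\|^2\le\frac{\varphi(P)}{t|P|}.$$

By Markov's inequality, at least half of all tuples satisfy (2). At least a $1-2\eta t=3/4$ fraction of all tuples lie in $T^t$. So at least $|P|^t/4$ tuples do both, and the walks produce one of them with probability at least $\rho^t/4$.

By the first property, a suitable $s$ is among the $(1/\varepsilon)^{O(1)}$ available values. Finally, a suitable $r$ is chosen with probability at least $|P|/(2n)\ge\beta^2/(4K)$. Multiplying these bounds, and $1/2$ for the coin, proves the lemma. □

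### 5.3 Assigning the Vertices

Given a sketch, put $a_v=b_v-\mu$. Define a convex quadratic function on $[0,1]^V$ by

$$f(x)=(1+\varepsilon)\sum_v\Big[x_v\|a_v\|^2+s\,x_v(1-\mu_v)^2+s(1-x_v)\mu_v^2\Big]+\frac1{\varepsilon s}\Big\|\sum_vx_va_v\Big\|^2,$$

where $\mu_v$ is the coordinate of $\mu$ at $v$.

**Lemma 6.** *Suppose the sketch fits a piece $P$.*

*(a) We have $f(\mathbf 1_P)\le(1+6\varepsilon)\varphi(P)$.*

*(b) Let $R$ be a random set of size at most $s$ whose membership indicators have means $x_v$ and pairwise nonpositive covariances. Then $\mathbb E\,\varphi(R)\le f(x)$.*

*Proof.* For every set $R$, expanding the squares gives

$$\varphi(R)=\sum_{v\in R}\|a_v\|^2+|R|\,\|\mathbf 1_R-\mu\|^2-2\Big\langle\sum_{v\in R}a_v,\ \mathbf 1_R-\mu\Big\rangle.\tag{3}$$

For any $\lambda>0$, the last term has absolute value at most

$$\lambda\|\mathbf 1_R-\mu\|^2+\lambda^{-1}\Big\|\sum_{v\in R}a_v\Big\|^2.\tag{4}$$

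(a) Take $R=P$, and let $S$ be the sum of the first two terms of (3). By (2), $\|\sum_{v\in P}a_v\|^2\le\varepsilon^2|P|\varphi(P)$. Using (4) with $\lambda=\varepsilon|P|$, we get $S\le\varphi(P)+\varepsilon S+\varepsilon\varphi(P)$. Since $|P|\le s\le(1+\varepsilon)|P|$ and $\varepsilon\le1/10$,

$$f(\mathbf 1_P)\le(1+\varepsilon)^2S+\varepsilon\varphi(P)\le\Big(\frac{(1+\varepsilon)^3}{1-\varepsilon}+\varepsilon\Big)\varphi(P)\le(1+6\varepsilon)\varphi(P).$$

(b) Let $\kappa_{uv}$ be the covariances. The variance of $\sum_{v\in R}\|a_v\|$ is nonnegative, so

$$\sum_{u\ne v}|\kappa_{uv}|\,\|a_u\|\|a_v\|\le\sum_v\kappa_{vv}\|a_v\|^2\le\sum_vx_v\|a_v\|^2.$$

Consequently

$$\mathbb E\Big\|\sum_{v\in R}a_v\Big\|^2-\Big\|\sum_vx_va_v\Big\|^2=\sum_{u,v}\kappa_{uv}\langle a_u,a_v\rangle\le2\sum_vx_v\|a_v\|^2.$$

Apply (3) and (4) with $\lambda=\varepsilon s$, and take expectations. The claim follows because $s\ge|P|\ge t$ implies $2/(\varepsilon s)\le\varepsilon$. □

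For $m$ sketches, with functions $f_i$ and sizes $\ell_i,s_i$, and an integer $z$, consider

$$
\begin{aligned}
\min\quad&\sum_v(d_v-1)x^0_v+\sum_{i=1}^mf_i(x^i)\\
\text{s.t.}\quad&\textstyle\sum_{i=0}^mx^i_v=1&&\forall v\in V,\\
&\textstyle\ell_i\le\sum_vx^i_v\le s_i&&1\le i\le m,\\
&\textstyle\sum_vx^0_v=z,\qquad x\ge0.
\end{aligned}\tag{5}
$$

This is a rational convex quadratic program, so it can be solved exactly in polynomial time [19].

We round it by the following theorem of Gandhi et al. [10]. Values in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to $\{0,1\}$ in polynomial time so that each edge keeps its expectation, the sum at each node becomes its floor or ceiling, and any two edges with a common node have nonpositive covariance. We apply it to the bipartite graph between $V$ and $\{0,\dots,m\}$.

**Algorithm 2**

1. For all integers $0\le m\le2K/\beta^2$ and $0\le z\le n$, run the following trial $\lceil6e^Kc^{-m}\rceil$ times.
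   - Draw $m$ independent sketches and solve (5). Abandon the trial if (5) is infeasible.
   - Round the solution to sets $R_0,\dots,R_m$. Let $\mathcal R$ consist of $R_1,\dots,R_m$ and the $z$ vertices of $R_0$ as singletons.
   - Merge clusters of $\mathcal R$ into a feasible partition, joining as few new pairs as possible.
2. Return the cheapest among $\{V\}$ and the partitions found.

The merging step depends only on sizes. A dynamic program whose state is a subset of $\{1,\dots,m\}$ and a number of singletons performs it in time $3^mn^{O(1)}$.

**Theorem 3.** *For every labelled complete graph, every $L$ and every $0<\varepsilon\le1/2$, a randomized algorithm returns a feasible partition whose cost is at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $0.9$. It runs in time $2^{K(1/\varepsilon)^{O(1)}}n^{O(1)}$, where $K=n/\max\{L,n-\Delta\}$. On $M$-dominant graphs with $M>0$, we have $K\le1+1/M$.*

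*Proof.* Consider a trial in which $m$ and $z$ are the numbers of pieces and discarded vertices of $\mathcal P$. A sketch fits at most one piece. By Lemma 5, the sketches fit the pieces in some order with probability at least $m!\,(c/K)^m\ge c^me^{-K}$. Fix such sketches.

The partition $\mathcal P$ gives a feasible solution of (5), and $\varphi(\{v\})=d_v-1$. Rounding preserves the integer size bounds. Hence Lemma 6 gives

$$\mathbb E\,\mathrm{cost}(\mathcal R)\le(1+6\varepsilon)\,\mathrm{cost}(\mathcal P).$$

A set $R_i$ matched with a clean cluster has at least $L$ vertices. A set matched with a fragment has exactly the size of that fragment. We can therefore merge $\mathcal R$ in the pattern that turns $\mathcal P$ into $\mathcal C^*$. The result is feasible and joins exactly $J$ new pairs. The algorithm joins no more, and each new pair adds at most one to the cost. By Lemma 4, the expected cost of the trial is at most

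$$(1+6\varepsilon)\,\mathrm{cost}(\mathcal P)+J\le(1+6\varepsilon)(1+16\varepsilon)\mathrm{OPT}\le(1+32\varepsilon)\mathrm{OPT}.$$

The cost is never below $\mathrm{OPT}$, so it is at most $(1+64\varepsilon)\mathrm{OPT}$ with probability at least $1/2$. All repetitions fail with probability at most $e^{-3}<0.1$. Rescaling $\varepsilon$ gives the ratio, and $m\le2K/\beta^2$ gives the running time. Finally, $M$-dominance implies $n-\Delta\ge Mn/(M+1)$. □

## 6 Hardness Results

We allow a bipartition to have an empty side. Moving a set $X$ in a bipartition of an $n$-vertex graph reverses the status of exactly the edges leaving $X$. So the cost increases by

$$\mathrm{loss}(X)=|X|(n-|X|)-2\,\mathrm{dis}(X),\tag{6}$$

where $\mathrm{dis}(X)$ counts the original disagreements between $X$ and its complement. Every bipartition can be reached with $|X|\le n/2$. Below, $L(n)$ is any polynomial time computable integer function with $1\le L(n)\le n/2$.

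### 6.1 Exact Solution

**Theorem 4.** *For every fixed $\gamma>0$ and every $L(n)$, the problem is NP-hard on graphs with $\Delta\le n/4+n^\gamma$. It is also NP-hard on $M$-dominant graphs for every fixed $0<M<3$ and every $L(n)$.*

*Proof.* It is NP-hard to compute the least cost $\omega$ of a bipartition of a labelled complete graph $H$ [12,15]. Let $H$ have $N$ vertices and sign matrix $\sigma$, with diagonal $+1$. A bipartition $y\in\{\pm1\}^N$ costs $(N^2-y^{\mathsf T}\sigma y)/4$.

Let $H'$ have the sign matrix $\left(\begin{smallmatrix}\sigma&-\sigma\\-\sigma&\sigma\end{smallmatrix}\right)$. Its quadratic form at $(y,y')$ is $(y-y')^{\mathsf T}\sigma(y-y')$. This is convex in each coordinate of $y-y'$, so it has a maximizer with $y'=-y$. Thus the cheapest bipartition of $H'$ costs $4\omega$ and can be taken with equal sides.

Add a *core* consisting of two sets $A,B$ of even size $m$. Its negative edges form an $(m/2+2N)$-regular bipartite graph between $A$ and $B$. All other new edges are positive. Then $n=2m+2N$ and $\Delta\le n/4+2N$. Choose $m$ polynomial in $N$ and so large that $\Delta<n/3$ and the required bound on $\Delta$ holds.

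Within the core, each vertex has $m/2-2N$ disagreements under $(A,B)$. By (6), moving $j$ core vertices, $1\le j\le m$, raises the cost inside the core by at least $j(m-j+4N)\ge4Nj$. It saves at most $2Nj$ on the edges to $H'$. So every cheapest bipartition splits the core as $(A,B)$.

The edges between the core and $H'$ then cost $2Nm$, however $H'$ is split. The least cost of a bipartition is therefore

$$m(m/2-2N)+2Nm+4\omega=m^2/2+4\omega.$$

It is attained with equal sides, which are feasible for every $L$. By Lemma 1(b), optimal solutions have at most two clusters. Hence $\mathrm{OPT}=m^2/2+4\omega$. □

**Theorem 5.** *For $L=n/2$ and $\Delta\le n/4+k$, the problem is W[1]-hard with parameter $k$.*

*Proof.* Deciding whether an $N$-vertex graph $F$ has an independent set of size $q$, where $1\le q\le N$, is W[1]-hard in $q$ [7]. Put $m=10N^2$, $n=2m$ and $p=m/2+2q$, so that $p\le m-q$.

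Take sets $A,B$ of sizes $m-q$ and $m+q$, initially with all edges positive. Give each vertex of $B$ exactly $p$ negative neighbours in $A$, assigned cyclically. The negative degrees in $A$ then lie in $[p,p+2q]$. Under $(A,B)$, each vertex of $B$ has exactly $m/2-3q$ disagreements, and each vertex of $A$ has at most $m/2-q$.

Next place $V(F)$ inside $B$ and make the edges of $F$ negative. For each $v\in V(F)$, make $2N-\deg_F(v)$ of its negative edges to $A$ positive. No negative degree increases, so $\Delta\le n/4+4q$, and we take $k=4q$. Each vertex of $F$ gains exactly $2N$ disagreements, and at most $2N^2$ are created in total.

A feasible partition is either $\{V\}$ or a bipartition with equal sides. The first arises from $(A,B)$ by moving $X=A$. The second arises by moving a set $X$ with $|X|\le m$ and $|X\cap B|-|X\cap A|=q$. This leaves two cases.

If $X\subseteq B$ and $|X|=q$, let $e_F(X)$ count the edges of $F$ inside $X$. By (6),

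$$\mathrm{loss}(X)=qm+5q^2-4N|X\cap V(F)|+4e_F(X).$$

This is at least $\tau=qm+5q^2-4Nq$, with equality exactly when $X$ is an independent set of $F$.

Otherwise $q+1\le|X|\le m$. Then (6) and concavity in $|X|$ give

$$\mathrm{loss}(X)\ge|X|(m+2q-|X|)-4N^2\ge(q+1)m-4N^2>\tau.$$

So $\mathrm{OPT}\le\mathrm{cost}(A,B)+\tau$ if and only if $F$ has an independent set of size $q$. □

### 6.2 Approximation

**Theorem 6.** *There is $\varepsilon_0>0$ such that, for every fixed $0<\gamma<1$ and every $L(n)\le n^{1-\gamma}$, approximation within $1+\varepsilon_0$ is NP-hard on $n^{-\gamma}$-dominant graphs.*

*Proof.* For some $\varepsilon_0>0$, ordinary correlation clustering on complete graphs is NP-hard to approximate within $1+\varepsilon_0$ [6]. Take an instance on $N$ vertices. Replace each vertex by a positive clique of $q\ge2$ copies, keeping the labels between cliques. Choose $q$ polynomial in $N$ so that $n=Nq$ satisfies $n^\gamma\ge2N$. The new graph is $1/(2N)$-dominant, hence $n^{-\gamma}$-dominant, and $L(n)\le q$.

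Every original partition lifts to a feasible one with $q^2$ times its cost. Conversely, given a partition of cost $w$ in the new graph, keep one uniformly random copy of each vertex. The induced partition has expected cost at most $w/q^2$, and conditional expectations make the choice deterministic. The reduction therefore preserves approximation ratios. □

## 7 Discussions

For fixed $M>0$ the classification does not depend on $L$. One cluster is optimal when $M\ge3$. When $M<3$, the problem is NP-hard and has a randomized approximation scheme. The lower bound does change the parameterized complexity near $M=3$. Some questions remain open.

- For fixed $\varepsilon$, the scheme is polynomial when $M=\Omega(1/\log n)$, while Theorem 6 needs $M=n^{-\gamma}$. Where between these values do polynomial time schemes cease to exist?
- Can Algorithm 2 be made deterministic with the same dependence on $K$?
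- For $L\le n/2-2k$, does the problem have a kernel with $O(k)$ vertices?
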